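# On the effect of the measurement error distribution in a functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar response depends linearly on a Gaussian random function whose coefficients are seen only through $L$ noisy replicates. For normal measurement errors and fixed $L$, the noise is known to raise the degree of ill-posedness from $a$ to $2a$. We ask how much of this loss is due to normality. We determine the minimax risk for every error distribution with finite variance, up to constants that do not depend on that distribution, the noise level, the sample size or the panel size. For fixed $L$, the rate for normal errors remains the minimax rate if and only if the errors have finite Fisher information. Every degree between $a$ and $2a$ occurs. Uniform errors give $3a/2$, and they reduce the panel size needed to match a known regressor to its square root.

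## 1. Introduction

The functional linear model relates a real response $Y$ to a random element $X$ of a separable Hilbert space $\mathbb H$ by

$$Y=\langle\beta,X\rangle+\sigma\varepsilon,\qquad \sigma>0. \tag{1a}$$

Minimax rates for the slope $\beta$ are well understood when $X$ is observed (cf. Hall and Horowitz [2007], Cardot and Johannes [2010]). Bereswill and Johannes [2011] suppose instead that the coefficients $X_j:=\langle X,\psi_j\rangle$ in a given orthonormal basis are measured repeatedly with error,

$$Z_{j,\ell}=X_j+\varsigma\,\xi_{j,\ell},\qquad \ell=1,\dots,L,\quad j\ge1. \tag{1b}$$

If the eigenvalues of the covariance operator decay like $j^{-a}$ and $L\geq 2$ is fixed, they find that the degree of ill-posedness is $2a$ in place of $a$ (see also Bereswill and Johannes [2013]). Yan and Yao [2026] establish the same doubling for curves sampled at random points, under moment conditions on the errors.

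Bereswill and Johannes [2011] take the $\xi_{j,\ell}$ to be normal as a simplification. Our question is whether this choice affects the rate. Other laws arise naturally in (1b). For instance, rounding the coefficients with subtractive dither produces independent errors that are exactly uniform (cf. Gray and Stockham [1993]).

We show that the error law changes the exponent, and we find the rate for every law. The reason is visible for one coefficient with small variance $v$ and $\varsigma=1$. A measurement with normal error explains a fraction of order $v$ of that variance. A measurement with uniform error lands within $\sqrt v$ of an end point of the error's support with probability of order $\sqrt v$, and it is then highly informative. The fraction explained is therefore of order $\sqrt v$. Since the variances of the $X_j$ tend to zero, this difference enters the rate.

Several ingredients come from elsewhere. That singular densities accelerate location estimation is classical (Ibragimov and Has'minskii [1981]). Gupta et al. [2022] obtain finite sample bounds for that problem by adding normal noise and using the smoothed Fisher information, whose behaviour under vanishing smoothing is closely related to the MMSE dimension of Wu and Verdú [2011]. Perry et al. [2018] transform noisy matrix entries by a score function in spiked models. Our instruments are a form of regression calibration (Carroll and Stefanski [1990]), and they rely on a property of Gaussian regressors used by Brillinger [1982]. The particular difficulty here is that the smoothing is done by the regressor itself. Its covariance operator is unknown and need not be diagonal, and for a general error law the information may change drastically when a variance changes by a constant factor.

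Section 2 gives the assumptions and defines the information in a panel. Section 3 states matching lower and upper bounds and evaluates them. The proofs are in Section 4.

## 2. Background and assumptions

For $f\in\mathbb H$ put $f_j:=\langle f,\psi_j\rangle$ and $\|f\|_s^2:=\sum_j j^{2s}f_j^2$. We work in the polynomial configuration of Bereswill and Johannes [2011]. Given $\rho>0$ and $d\ge1$, the slope and the covariance operator $\Gamma$ of $X$ range over

$$\mathcal F:=\{f:\|f\|_p^2\le\rho\},\qquad \mathcal N:=\{\Gamma:\ d^{-1}\|f\|_{-a}\le\|\Gamma f\|\le d\|f\|_{-a}\ \text{ for all } f\}.$$

ASSUMPTION (A.1). *The regressor $X$ is centred Gaussian, $\varepsilon$ is standard normal, and the $\xi_{j,\ell}$ have a common law $Q$ with mean zero and variance one. All these variables are independent. Moreover $0<\varsigma\le1$, $a>1$, $p>1/2$ and $-a/2\le s<p$.*

The law $Q$ need not have a density. We treat $Q$ and $\varsigma$ as given. They are determined by a single subject: since $X_j\to0$, the empirical law of $Z_{1,1},\dots,Z_{N,1}$ converges almost surely to that of $\varsigma\xi_{1,1}$.

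For an iid. sample of size $n$ from (1a)–(1b), the minimax risk is

$$\mathcal R:=\inf_{\check\beta}\ \sup_{\Gamma\in\mathcal N}\ \sup_{\beta\in\mathcal F}\ \mathbb E\|\check\beta-\beta\|_s^2 .$$

The value $s=0$ gives the risk in $\mathbb H$, and $s=-a/2$ gives the prediction risk up to constants. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\sim$ depend on $a,p,s,\rho,d,\sigma$ only.

Let $\mu_j:=j^{-a}$ and define $D\in\mathcal N$ by $D\psi_j=\mu_j\psi_j$. The square root is operator monotone, so $d^{-1}D\le\Gamma\le dD$ for all $\Gamma\in\mathcal N$. In particular $v_j:=\operatorname{Var}X_j\in[\mu_j/d,d\mu_j]$. We write $\Gamma_{jk}:=\mathbb EX_jX_k$ and $g_j:=\mathbb EYX_j=(\Gamma\beta)_j$.

**The information in a panel.** Let $G$ be standard normal and independent of $\xi\sim Q^{\otimes L}$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^L$. Denote by $P_v$ the law of $W:=\sqrt v\,G\mathbf 1+\varsigma\xi$. Thus $Z_j:=(Z_{j,\ell})_{\ell\le L}$ has law $P_{v_j}$.

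We identify $W$ with the pair $(\bar W,\,W-\bar W\mathbf 1)$, where a bar denotes the average of the entries. The second component has a law $\nu$ that does not depend on $v$. Let $\pi_o$ be the conditional law of $\varsigma\bar\xi$ given that this component equals $o$, and let $\varphi_v$ be the $N(0,v)$ density. For $v>0$, $P_v$ has the positive density

$$f_v(z,o):=\int\varphi_v(z-x)\,\pi_o(dx)$$

with respect to $dz\otimes\nu$. Integrals involving $f_v$ refer to this measure, and primes on $f_v$ denote derivatives in $z$. The score and the information are

$$S_v:=-f_v'/f_v,\qquad J(v):=\int S_v^2f_v .$$

Differentiation gives $vS_v(W)=\mathbb E[\sqrt vG\mid W]$. Hence $vJ(v)$ is the fraction of the variance of a coefficient that its panel explains. In particular, $J(v)$ is non-decreasing in $L$.

**Examples of rates.** For observed $X$ the minimax rate is $n^{-2(p-s)/(2p+a+1)}$. For normal $Q$, fixed $\varsigma$ and $L\ge2$, Bereswill and Johannes [2011] obtain

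$$\max\Big(n^{-\frac{2(p-s)}{2p+a+1}},\ (nL)^{-\frac{2(p-s)}{2p+2a+1}}\Big). \tag{2}$$

In this case $J(v)=(v+\varsigma^2/L)^{-1}$. By Lemma 1 below, no error law has smaller information.

## 3. The effect of the error distribution

Define

$$A(m):=\sum_{j=1}^m\frac{j^{2s+2a}}{nJ(\mu_j)},\qquad m^*:=\min\{m\ge1:A(m)\ge m^{2s-2p}\},\qquad \delta^*:=(m^*)^{2s-2p}. \tag{3}$$

THEOREM 1 (Lower bound). *Under Assumption A.1, $\mathcal R\gtrsim\delta^*$ for all $n,L\ge1$. This holds even if $\Gamma$ is known to equal $D$.*

To construct an estimator, let $n\ge2$ and $m:=m^*$. Lemma 2 shows that $m\le n$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n-n_1$.

*Variances.* For $j\le m$ take $n^4$ equispaced points of $[\mu_j/d,d\mu_j]$, including the end points. Let $\mathcal L_j(v):=\prod_{i\le n_1}f_v(Z_j^{(i)})$. Let $\hat v_j$ be the largest grid point at which $\mathcal L_j$ is at least $n^{-7}$ times its maximum over the grid.

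*Instruments.* Put $K:=\lceil\log_2(4n^a)\rceil$ and $\eta_j:=d\mu_j/K$. Lemma 1(i) gives $J(d\mu_j)/J(3d\mu_j)\le4n^a\le2^K$. Hence one of the points $d\mu_j+2k\eta_j$, $1\le k\le K$, which we call $w_j$, satisfies

$$J(w_j-2\eta_j)\le2J(w_j). \tag{4}$$

We add noise to move the variance of $X_j$ close to this point, where $J$ is stable. For $i>n_1$ draw independent standard normal variables $G_j^{(i)}$ and set

$$T_j^{(i)}:=S_{w_j}\Big(Z_j^{(i)}+\sqrt{w_j-\hat v_j}\;G_j^{(i)}\mathbf 1\Big)\Big/J(w_j).$$

*Slope.* Let $\hat g_j$ be the average of $T_j^{(i)}Y^{(i)}$ over $i>n_1$. For $k\ne j$ let $\hat\Gamma_{jk}$ be the average of $T_j^{(i)}\bar Z_k^{(i)}$, and put $\hat\Gamma_{jj}:=\hat v_j$. With $\mathbb H_m:=\operatorname{span}(\psi_1,\dots,\psi_m)$, define $\hat\beta$ as the minimiser of least norm of

$$\sum_{j\le m}j^{2s+2a}\Big(\sum_{k\le m}\hat\Gamma_{jk}b_k-\hat g_j\Big)^2,\qquad b\in\mathcal F\cap\mathbb H_m. \tag{5}$$

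Averaging $\hat\beta$ over the auxiliary variables gives a non-randomised estimator whose risk is no larger.

THEOREM 2 (Upper bound). *If Assumption A.1 holds and $s\le0$, then for all $n\ge2$ and $L\ge1$*

$$\sup_{\Gamma\in\mathcal N}\sup_{\beta\in\mathcal F}\mathbb E\|\hat\beta-\beta\|_s^2\lesssim\delta^* .$$

*Consequently $\mathcal R\sim\delta^*$, uniformly in $n$, $L$, $\varsigma$ and $Q$.*

To evaluate $J$, let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $h(t)$ be the Hellinger distance $H$ between $Q$ and its translate by $t$.

ASSUMPTION (A.2). *The law $Q$ has a density, and there are $c_0\ge1$ and $r_0>0$ such that $h(t)\le c_0(t/u)^{r_0}h(u)$ for $0<t\le u\le1$.*

We say that $Q$ has finite Fisher information if it has a density whose square root belongs to the Sobolev space $W^{1,2}(\mathbb R)$. In the next two statements, constants may also depend on $Q$.

PROPOSITION (Order of the information).

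*(a) If $Q$ has an atom, then $vJ(v)\sim1$, uniformly in $v,L,\varsigma$.*

*(b) Under Assumption A.2, $vJ(v)\sim\min\{1,\ L\,h^2(\min(1,\sqrt v/\varsigma))\}$, uniformly in $v,L,\varsigma$.*

*(c) For fixed $L$ and $\varsigma$, $J$ is bounded if and only if $Q$ has finite Fisher information.*

COROLLARY (Degree of ill-posedness). *Let Assumption A.1 hold, with any $s\in[-a/2,p)$.*

*(a) If $Q$ has an atom, then $\mathcal R\sim n^{-2(p-s)/(2p+a+1)}$ for every $L\ge1$.*

*(b) If $Q$ has a density and $h(t)\sim t^r$ on $(0,1]$ for some $r\in(0,1]$, then*

$$\mathcal R\sim\max\Big(n^{-\frac{2(p-s)}{2p+a+1}},\ \big(nL/\varsigma^{2r}\big)^{-\frac{2(p-s)}{2p+(1+r)a+1}}\Big). \tag{6}$$

*(c) Fix $L$ and $\varsigma$. As $n\to\infty$, the quantity $n^{2(p-s)/(2p+2a+1)}\mathcal R$ stays between two positive constants if $Q$ has finite Fisher information. Otherwise it tends to zero.*

**Examples of rates (continued).** In (6) the degree of ill-posedness for a fixed panel is $(1+r)a$. The rate for observed $X$ is recovered exactly when

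$$L\gtrsim\varsigma^{2r}\,n^{ra/(2p+a+1)}.$$

Normal errors have $r=1$, which gives (2).

Uniform errors have $h^2(t)=t/\sqrt3$ on $(0,1]$, so $r=1/2$ and the degree is $3a/2$. Take $a=p=2$, $s=0$ and $\varsigma$ fixed. The rate for observed $X$ is $n^{-4/7}$. A fixed panel gives $n^{-1/2}$ with uniform errors and $n^{-4/9}$ with normal errors of the same variance. The panel sizes needed to reach $n^{-4/7}$ are $n^{1/7}$ and $n^{2/7}$, respectively.

For $0<r<1$ let $q$ be the gamma density with shape $2r$. Its squared Hellinger distance from its translate by $t\in(0,1]$ lies between $\int_0^tq$ and $2\int_0^{2t}q+t^2\int_t^\infty((\sqrt q)')^2$. Both are of order $t^{2r}$. After standardisation these laws give every degree in $(a,2a)$. An atom gives the degree $a$, however small its mass.

## 4. Proofs

Write $P_v^t$ for the law of $W+t\mathbf 1$.

LEMMA 1.

*(i) $J$ is non-increasing, $(v+\varsigma^2/L)^{-1}\le J(v)\le1/v$, and $\int S_v^4f_v\le3/v^2$. For $v\le w$ we have $f_v\le\sqrt{w/v}\,f_w$.*

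*(ii) $H(P_v,P_v^t)\le|t|\sqrt{J(v)}/2$.*

*(iii) $\int(f_{v+\eta}''')^2/f_{v+\eta}\le2J(v)/\eta^2$ for $\eta>0$.*

*(iv) For $v,w\in[\mu_j/d,d\mu_j]$ we have $|w-v|\,J(d\mu_j)\lesssim\log(ej)\,H(P_v,P_w)$.*

*Proof.* Let $W'=W+\sqrt\eta\,G'\mathbf 1$ with an independent standard normal $G'$. From $f'_{v+\eta}=f_v'*\varphi_\eta$ and $f'''_{v+\eta}=f_v'*\varphi_\eta''$ we obtain

$$S_{v+\eta}(W')=\mathbb E[S_v(W)\mid W'],\qquad \frac{f'''_{v+\eta}}{f_{v+\eta}}(W')=-\mathbb E\Big[S_v(W)\frac{G'^2-1}{\eta}\,\Big|\,W'\Big].$$

Jensen's inequality gives the monotonicity and (iii). Applied to $S_v(W)=\mathbb E[G\mid W]/\sqrt v$, it gives the two moment bounds in (i). The lower bound on $J$ follows from $\mathbb E[S_v(W)\bar W]=1$ and the Cauchy–Schwarz inequality. The comparison of densities is inherited from $\varphi_v\le\sqrt{w/v}\,\varphi_w$. Part (ii) follows from $\int((\sqrt{f_v})')^2=J(v)/4$.

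For (iv), let $k(z)=e^{-|z|}/2$. Then $P_v(f_v\le e^{-x}k)\le e^{-x}$ for $x>0$, and

$$-\tfrac12\log(dj^a)\le-\log f_v\le\log2+|z|+\log_+(k/f_v).$$

Since $\mathbb E\bar W^2\le d+1$, it follows that

$$\int f_v\,(1+|\log f_v|)^2\lesssim\log^2(ej), \tag{7}$$

and likewise for $w$.

We use de Bruijn's identity (cf. Barron [1986]): if $U$ has finite variance and is independent of $G$, the derivative in $v>0$ of the entropy of $U+\sqrt vG$ is half its Fisher information. Apply it to $U\sim\pi_o$ and integrate with respect to $\nu$, which (7) permits. For $v\le w$ this gives

$$\int(f_v\log f_v-f_w\log f_w)=\frac12\int_v^wJ(u)\,du\ \ge\ \frac{w-v}2\,J(d\mu_j).$$

For $0<x\le y$ we have

$$|y\log y-x\log x|\le(y-x)(1+|\log y|)\le2(\sqrt y-\sqrt x)\sqrt y\,(1+|\log y|).$$

The Cauchy–Schwarz inequality and (7) now give (iv). ∎

LEMMA 2. *For $c>0$ let $A_c(m):=\sum_{j\le m}j^{2s+2a}/(nJ(c\mu_j))$. Then $A_c(m^*)\sim\delta^*$, with constants that also depend on $c$. Moreover $(n/2)^{1/(2p+2a+1)}\le m^*\le n$ and $\delta^*\gtrsim m^*/n$.*

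*Proof.* Given $c,c'>0$, choose an integer $k\ge2$ with $k^a\ge c/c'$. For $k\le j\le2m$, the index $i=\lfloor j/k\rfloor\le m$ satisfies $j\le2ki$ and $J(c\mu_j)\ge J(c'\mu_i)$. Each $i$ arises at most $k$ times. The terms with $j<k$ are $O(1/n)$, while $A_{c'}(m)\ge c'/n$. Hence $A_c(2m)\lesssim A_{c'}(m)$. In particular, $A_c\sim A$ and $A(2m)\lesssim A(m)$.

If $m^*\ge2$, then $\delta^*\le A(m^*)\lesssim A(m^*-1)<(m^*-1)^{2s-2p}\lesssim\delta^*$. If $m^*=1$, then $1=\delta^*\le A(1)\le2$.

Finally, Lemma 1(i) and $2s+a\ge0$ give $m/n\le A(m)\le2m^{2s+2a+1}/n$. The remaining assertions follow. ∎

The next lemma is a standard stability property of Galerkin solutions (compare Cardot and Johannes [2010]). Let $\Pi$ be the orthogonal projection onto $\mathbb H_m$.

LEMMA 3. *Let $\Gamma\in\mathcal N$ and $-a\le s\le0$. Then $\|\Gamma f\|_{s+a}\le d\|f\|_s$ for $f\in\mathbb H$, and $\|b\|_s\le2d^2\|\Pi\Gamma b\|_{s+a}$ for $b\in\mathbb H_m$.*

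*Proof.* The first bound holds for $s=-a$ by definition and for $s=0$ by duality. Interpolation between weighted $\ell^2$ spaces gives the other values.

For the second, put $y=\Pi\Gamma b$. Since $|\langle y,x\rangle|\le d\|y\|_a\|\Gamma x\|$ for all $x$, the Riesz theorem gives $f$ with $\Gamma f=y$ and $\|f\|\le d\|y\|_a$. Put $e=b-\Pi f$ and $f^\perp=f-\Pi f$. Then $\langle\Gamma e,e\rangle=\langle\Gamma f^\perp,e\rangle$, so

$$d^{-1}\mu_m\|e\|^2\le\langle\Gamma e,e\rangle\le\langle\Gamma f^\perp,f^\perp\rangle\le d\mu_m\|f\|^2 .$$

Thus $\|b\|\le(1+d)\|f\|\le2d^2\|y\|_a$, which is the case $s=0$. The inverse of $\Pi\Gamma$ on $\mathbb H_m$ is symmetric, so duality gives $s=-a$. Interpolation completes the proof. ∎

**Proof of Theorem 1.** Let $\Gamma=D$ and $c=\sigma^2/(\rho+\sigma^2)$. For $\theta\in\{-1,1\}^{m^*}$ put

$$\beta^\theta:=\sum_{j\le m^*}\theta_ju_j\psi_j,\qquad u_j^2:=\frac{\zeta}{n\mu_j^2J(c\mu_j)}.$$

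We have $\|\beta^\theta\|_p^2\le\zeta A_c(m^*)/\delta^*$. By Lemma 2 there is a constant $\zeta\in(0,\sigma^2]$ for which every $\beta^\theta$ lies in $\mathcal F$.

Fix all signs except $\theta_j$. One observation is obtained from the pair $(R,Z_j)$, where $R=\theta_ju_jX_j+\sigma\varepsilon$, by a Markov kernel that does not involve $\theta_j$. For either sign, $R$ is centred normal with variance $t^2=u_j^2\mu_j+\sigma^2\le\rho+\sigma^2$. Given $R$, the coefficient $X_j$ is normal with mean $\theta_ju_j\mu_jR/t^2$ and variance $\mu_j\sigma^2/t^2\ge c\mu_j$.

By Lemma 1(i)–(ii), the squared Hellinger distance between the two laws of one observation is therefore at most

$$u_j^2\mu_j^2J(c\mu_j)/t^2\le1/n .$$

The two laws $\mathbb P_\pm$ of the sample have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. Hence $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1/8$, and every estimator satisfies

$$\mathbb E_+(\check\beta_j-u_j)^2+\mathbb E_-(\check\beta_j+u_j)^2\ge u_j^2/4 .$$

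Averaging over $\theta$, as in Assouad's lemma, bounds the maximal risk below by $\frac18\sum_jj^{2s}u_j^2=\zeta A_c(m^*)/8\gtrsim\delta^*$. ∎

**Proof of Theorem 2.** The loss is at most $4\rho$, and $\delta^*\gtrsim1/n$. We may therefore assume that $n$ exceeds any given constant. Put $J_j:=J(w_j)$ and $e_j:=j^{2s+2a}/(nJ_j)$. Since $d\mu_j\le w_j\le3d\mu_j$, Lemmas 1 and 2 give

$$\frac1{3d+1}\le J_j\le J(d\mu_j),\qquad\sum_{j\le m}e_j\le A_{3d}(m)\lesssim\delta^*. \tag{8}$$

*Step 1: the variances.* Let $v^\circ$ be the smallest grid point with $v^\circ\ge v_j$. Then $v^\circ-v_j\le2d\mu_jn^{-4}$. By the density comparison in Lemma 1(i), the total variation distance between $P_{v_j}^{\otimes n_1}$ and $P_{v^\circ}^{\otimes n_1}$ is $O(n^{-3})$.

Under the latter law, Markov's inequality gives for each grid point $v$

$$\mathbb P\big(\mathcal L_j(v)>n^7\mathcal L_j(v^\circ)\big)\le n^{-7},\qquad \mathbb P\big(\mathcal L_j(v)\ge n^{-7}\mathcal L_j(v^\circ)\big)\le n^{7/2}e^{-n_1H^2(P_v,P_{v^\circ})/2}.$$

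So, except with probability $2n^{-3}$, we have both $\hat v_j\ge v^\circ$ and $n_1H^2(P_{\hat v_j},P_{v^\circ})\le21\log n$.

Now apply Lemma 1(iv), the bound $d\mu_j\le1/J(d\mu_j)$ for the grid mesh, and (8). Under the true law there is an event $\Omega$, determined by the first subsample and with $\mathbb P(\Omega^c)\lesssim n^{-2}$, on which

$$\hat v_j\ge v_j,\qquad(\hat v_j-v_j)^2\lesssim\frac{\log^3n}{nJ(d\mu_j)^2}\lesssim\frac{\log^3n}{nJ_j}\qquad(j\le m). \tag{9}$$

Since $s\le0$, (8) gives $1/(n\mu_j^2J_j)=j^{-2s}e_j\lesssim m^{-2p}$. Hence $(\hat v_j-v_j)^2/\eta_j^2\lesssim m^{-2p}\log^5n$ on $\Omega$. By Lemma 2, $m$ grows at least like a power of $n$, so we may assume that $\hat v_j-v_j\le\eta_j/4$ on $\Omega$.

The event $\Omega^c$ contributes $O(n^{-2})$ to the risk. From now on we condition on a first subsample in $\Omega$.

*Step 2: the instruments.* Fix $j$, write $w=w_j$ and drop the index $i$. The variable $\tilde X:=X_j+\sqrt{w-\hat v_j}\,G_j$ has variance

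$$u=w-(\hat v_j-v_j)\in[w-\eta_j/4,\,w].$$

In particular $u\ge d\mu_j\ge w/3$.

Let $R$ be $Y$ or one of the $X_k$. By joint normality, $R=\alpha\tilde X+R^\perp$, where $\alpha=\mathbb E[RX_j]/u$ and $R^\perp$ is centred and independent of $(\tilde X,\xi_{j,1},\dots,\xi_{j,L})$. The conditional mean of $\tilde X$ given the argument of $S_w$ is $uS_u$. Therefore

$$\mathbb E[T_jR]=\tau_j\,\mathbb E[X_jR],\qquad\tau_j:=-\frac1{J_j}\int S_wf_u' . \tag{10}$$

The factor $\tau_j$ would equal one if $u=w$. The heat equation $\partial_xf_x=f_x''/2$ gives

$$\tau_j-1=\frac1{2J_j}\int_u^w\Big(\int S_wf_x'''\Big)dx .$$

For $x\in[u,w]$, Lemma 1(i) gives $\int S_w^2f_x\le2J_j$. Lemma 1(iii) and (4) give $\int(f_x''')^2/f_x\le2J(x-\eta_j)/\eta_j^2\le4J_j/\eta_j^2$. These bounds justify the interchange of integrals above, and they yield

$$|\tau_j-1|\le\sqrt2\,(\hat v_j-v_j)/\eta_j\le1/2. \tag{11}$$

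Next we bound second moments. We have $\mathbb ER^2\lesssim1$ and $|\mathbb E[RX_j]|\le\max(1,\sqrt\rho)\|\Gamma\psi_j\|\lesssim\mu_j$, so $|\alpha|\lesssim1$. By Lemma 1(i), $\mathbb ET_j^2\le2/J_j$ and

$$\mathbb E[\tilde X^2T_j^2]\le(\mathbb E\tilde X^4\,\mathbb ET_j^4)^{1/2}\lesssim J_j^{-2}\lesssim J_j^{-1}.$$

Thus $\mathbb E[R^2T_j^2]\lesssim1/J_j$.

Put $\Delta_{j0}:=\hat g_j-\tau_jg_j$ and $\Delta_{jk}:=\hat\Gamma_{jk}-\tau_j\Gamma_{jk}$. For $k\ne j$, the error $\bar Z_k-X_k$ is centred, has variance at most one, and is independent of $(T_j,X_k)$. With (10), this gives

$$\mathbb E\Delta_{jk}^2\lesssim\frac1{nJ_j}\qquad(0\le k\le m,\ k\ne j). \tag{12}$$

On the diagonal, (11) and $v_j\le K\eta_j$ give $|\Delta_{jj}|\le(1+\sqrt2K)(\hat v_j-v_j)$. By (9),

$$\Delta_{jj}^2\lesssim\frac{\log^5n}{nJ_j}. \tag{13}$$

*Step 3: the slope.* Let

$$N^2:=\sup_{b\in\mathcal F\cap\mathbb H_m}\ \sum_{j\le m}j^{2s+2a}\Big(\sum_{k=1}^m\Delta_{jk}b_k-\Delta_{j0}\Big)^2 .$$

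By the Cauchy–Schwarz inequality,

$$N^2\lesssim\sum_{j\le m}j^{2s+2a}\Big(\Delta_{j0}^2+\sum_{1\le k\le m,\ k\ne j}k^{-2p}\Delta_{jk}^2\Big)+\max_{j\le m}j^{2s+2a-2p}\Delta_{jj}^2 .$$

Since $2p>1$, (12) and (13) give

$$\mathbb EN^2\lesssim\sum_{j\le m}e_j+\max_{j\le m}\frac{e_j\log^5n}{j}.$$

In the maximum, a term with $j\ge\log^5n$ is at most $e_j$. Every other term is at most a constant times a fixed power of $\log n$ divided by $n$. By Lemma 2 this is $\lesssim m/n\lesssim\delta^*$. With (8) we conclude that $\mathbb EN^2\lesssim\delta^*$.

The $j$-th residual in (5) equals $\tau_j(\Gamma(b-\beta))_j+\sum_{k=1}^m\Delta_{jk}b_k-\Delta_{j0}$. Comparing $\hat\beta$ with the admissible point $\Pi\beta$ and using (11), we obtain

$$\tfrac12\|\Pi\Gamma(\hat\beta-\beta)\|_{s+a}\le\tfrac32\|\Pi\Gamma(\Pi\beta-\beta)\|_{s+a}+2N .$$

Hence $\|\Pi\Gamma(\hat\beta-\Pi\beta)\|_{s+a}\le4\|\Gamma(\beta-\Pi\beta)\|_{s+a}+4N$. Lemma 3 now gives

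$$\|\hat\beta-\beta\|_s\lesssim\|\beta-\Pi\beta\|_s+N .$$

Since $\|\beta-\Pi\beta\|_s^2\le\rho\delta^*$, the theorem follows. ∎

**Proof of the Proposition.** The quantity $vJ(v)$ depends on $(v,\varsigma)$ only through $t=\sqrt v/\varsigma$. We therefore take $\varsigma=1$ and $v=t^2$. Lemma 1(i) gives $t^2/(1+t^2)\le vJ(v)\le1$. Also $h(t)>0$ for $t>0$, so under A.2 the function $h$ is bounded away from zero on each interval $[t_0,1]$ with $t_0>0$. It thus suffices to prove (a) and (b) for small $t$.

(a) By monotonicity in $L$ we may take $L=1$. Let $x_0$ be an atom and $I=[x_0-t,x_0+t]$. By dominated convergence, as $t\to0$,

$$P_v(I)-P_v^t(I)\to Q(\{x_0\})\,\big(\mathbb P(|G|\le1)-\mathbb P(|G+1|\le1)\big)>0 .$$

The left side is at most $H(P_v,P_v^t)\le\sqrt{vJ(v)}/2$.

(b) Let $q_x$ be the Lebesgue density of $x\mathbf 1+\xi$, and let $U,U'$ be independent $N(0,v)$. Then

$$v^2J(v)=\int\frac{(\mathbb E[Uq_U])^2}{\mathbb Eq_U},\qquad\mathbb E[Uq_U]=\tfrac12\mathbb E[(U-U')(q_U-q_{U'})].$$

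Factor $q_U-q_{U'}$ as a difference of squares and apply the Cauchy–Schwarz inequality. Since $H^2$ is subadditive over products, we get, for every $Q$ with a density,

$$v^2J(v)\le L\,\mathbb E\big[(U-U')^2h^2(U-U')\big]. \tag{14}$$

The function $h$ is even and subadditive, so A.2 implies $h(xt)\le c_0(1+|x|)h(t)$ for $t\le1$. Therefore $vJ(v)\lesssim Lh^2(t)$.

For the converse, choose $M\ge1$ with $2c_0^2M^{-r_0}\le1/8$. Let $t$ be so small that $Mt\le1$ and $h(Mt)\le1$. By monotonicity in the panel size, we may replace $L$ by $k:=\min(L,\lfloor h^{-2}(Mt)\rfloor)$. Put $y:=\sqrt k\,h(Mt)\le1$. With $P_0=Q^{\otimes k}$ we have

$$H^2(P_0,P_0^{Mt})\ge2(1-e^{-y^2/2})\ge y^2/4 .$$

By convexity of $H^2$ and A.2,

$$H^2(P_0,P_v)\le k\,\mathbb Eh^2(tG)\le4c_0^2\,k\,h^2(t)\le y^2/64 .$$

The triangle inequality and translation invariance give $H(P_v,P_v^{Mt})\ge y/4$. By Lemma 1(ii),

$$vJ(v)\ge\frac{y^2}{4M^2}\gtrsim\min(1,Lh^2(t)).$$

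(c) Finite Fisher information implies $h(t)\lesssim|t|$, and then (14) bounds $J$. Conversely, if $J$ is bounded for some $L$, it is bounded for $L=1$. The functions $\sqrt{f_v}$ are then bounded in $W^{1,2}(\mathbb R)$. Along a sequence $v\to0$ they converge locally uniformly to an element of that space. Its square is a density of $Q$, because $P_v\to Q$ weakly. ∎

**Proof of the Corollary.** In case (a), the Proposition gives $nA(m)\sim m^{2s+a+1}$, so $m^*\sim n^{1/(2p+a+1)}$.

In case (b), A.2 holds and $nA(m)\sim m^{2s+a+1}+\varsigma^{2r}L^{-1}m^{2s+(1+r)a+1}$. Hence

$$m^*\sim\min\Big(n^{1/(2p+a+1)},\ (nL/\varsigma^{2r})^{1/(2p+(1+r)a+1)}\Big).$$

In case (c), if $J$ is bounded, then $m^*$ is of order $n^{1/(2p+2a+1)}$. Otherwise $J(\mu_j)\uparrow\infty$, so $nA(m)=o(m^{2s+2a+1})$ and $m^*n^{-1/(2p+2a+1)}\to\infty$.

Theorem 1 now gives all the lower bounds, and Theorem 2 gives the upper bounds for $s\le0$. For $s>0$, use the estimator built for $s=0$, whose dimension we call $m_0$. Then

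$$\mathbb E\|\hat\beta-\beta\|_s^2\le m_0^{2s}\,\mathbb E\|\hat\beta-\beta\|^2+\rho\,m_0^{2s-2p}\lesssim m_0^{2s-2p}.$$

The conclusions about $m^*$ above hold for every $s$, so they apply to $m_0$. This gives the remaining upper bounds. ∎
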